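# Sharp Strong Primal-Dual Risk of the Decentralized Stochastic Gradient Descent Ascent Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized stochastic gradient descent ascent (D-SGDA) trains a minimax model on $m$ agents that hold $n$ samples each. For strongly-convex-strongly-concave losses with condition number $\kappa$, Zhu, Shen, Du and Tao bounded its strong primal-dual population risk with a statistical term of order $\kappa/n$. Even for the centralized empirical saddle point, the known bound is $\kappa/N$, where $N=mn$. We prove that the exact worst-case order, for both, is
$$\frac1N+\min\Big\{\frac{\kappa^2}{N^2},\ \frac1{N^{2/3}}\Big\}.$$
Thus the condition number has no effect up to $\kappa=\sqrt N$, and the rate without smoothness is $N^{-2/3}$. For convex-concave losses, we strengthen the guarantee for D-SGDA from the weak risk to the strong risk. The rate is the optimal $N^{-1/2}$ for smooth losses and $N^{-1/3}$ without smoothness. For small learning rates, the latter is tight up to a logarithm. All bounds are dimension-free and allow projections and heterogeneous data.

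## 1 Introduction

Adversarial training, AUC maximization and zero-sum games all lead to minimax problems, and their data are often spread over a network with no central server. We study the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y):=\frac1m\sum_{i=1}^m\mathbb E_{\xi\sim\mathcal D_i}f_i(x,y;\xi).\tag{1}$$
Agent $i$ holds samples $\xi_{i,1},\dots,\xi_{i,n}\sim\mathcal D_i$. The $N=mn$ samples are independent and form the dataset $S$. Training uses
$$F_S(x,y):=\frac1N\sum_{i=1}^m\sum_{l=1}^nf_i(x,y;\xi_{i,l}).\tag{2}$$

The strong primal-dual risk measures how much the two players can gain in (1) by deviating from the learned model. It is hard to control because the best deviation depends on the data. Zhu et al. [1], like the centralized analyses [2, 3], use the fact that the best response is $\kappa$-Lipschitz. This costs a factor $\kappa$, and it gives nothing without smoothness or strong concavity.

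We replace that argument and determine the correct rates. Table 1 summarizes them.

**Table 1.** Statistical term of the strong primal-dual population risk. SC-SC means strongly-convex-strongly-concave and C-C means convex-concave. The third column concerns the empirical saddle point or multi-pass SGDA. Entries marked † are what the cited tools yield (see Section 2).

| Case | D-SGDA [1] | Centralized | This paper | Our lower bound |
|---|---|---|---|---|
| SC-SC, smooth | $\kappa/n$ | $\kappa/N$ [2, 3] | $\frac1N+\min\{\frac{\kappa^2}{N^2},N^{-2/3}\}$ (Thm. 3) | matching (Thm. 4) |
| SC-SC, nonsmooth | none | $N^{-1/2}$ † [2] | $N^{-2/3}$ (Thm. 3) | matching (Thm. 4) |
| C-C, smooth | weak risk only | $N^{-1/3}$ † [5] | $N^{-1/2}$ (Thm. 6) | up to $\log N$, small steps (Thm. 7) |
| C-C, nonsmooth | none | $N^{-1/4}$ † [6] | $N^{-1/3}$ (Thm. 6) | up to $\log N$, small steps (Thm. 7) |

Our contributions are the following.

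- *The exact SC-SC rate.* The upper and lower bounds match up to absolute constants for all $m$, $n$ and $\kappa$. To our knowledge, both are new even for $m=1$.
- *Strong risk without strong concavity.* Unmodified multi-pass D-SGDA attains $O(1/\sqrt{mn})$ on smooth C-C problems.
- *Removal of smoothness.* We connect stability to the strong generalization gap without smoothness. Relaxing this assumption was left open in [1].

## 2 Related Work

**Decentralized minimax problem.** The generalization of D-SGDA was first studied in [1]. Later work treats other distributed variants [9] and Markovian sampling [10]. These papers bound weak primal-dual or primal risks, with additional network terms. For minimization, graph-independent stability is due to Richards and Rebeschini [11] and Le Bars et al. [12]. Zeng and Lei [13] relax the Lipschitz and smoothness conditions.

**Stability and generalization.** The stability method [15, 16] was brought to minimax problems in [2, 3, 4]. Zhang et al. [2] bound the strong risk of the empirical saddle point by $O(\kappa/N)$. They also bound its mean squared distance to the population solution by $O(1/N)$, which gives strong risk $O(N^{-1/2})$ without smoothness. The bounds for variational inequalities in [7] involve covering numbers or condition numbers. The recent C-C analysis [8] concerns the weak risk.

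For an $\epsilon$-stable algorithm on a C-C problem, the available strong-gap estimates are of order $\sqrt\epsilon$ with smoothness [5] and $\sqrt N\epsilon$ without it [6]. Balancing them against the empirical error $1/(N\epsilon)$ [6] gives the last two rows of Table 1. Other algorithms avoid this difficulty. One-pass methods attain $N^{-1/2}$ in the C-C case [19] and $1/N$ in the SC-SC case [20]. Recursive regularization on disjoint batches attains $N^{-1/2}\log^{3/2}N$ [6]. These results do not cover SGDA run repeatedly over a fixed dataset.

Several of our tools have precedents. Theorem 1c is a version of Lei's gradient generalization bound [14], proved with the decomposition of [17]. Theorem 2a adapts the self-loop argument of [12]. Theorem 5b is the minimax form of known nonsmooth stability bounds [18, 13, 10]. Our hard instance shares with [21, 22, 23] the idea of using a very high dimension in which the solution encodes the sample.

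## 3 Problem Formulation

### 3.1 Basic Assumptions

**Notations.** Norms are Euclidean for vectors and Frobenius for matrices. The set $\mathcal Z=\mathcal X\times\mathcal Y$ is compact and convex, contains $0$, and satisfies $\|z\|\le D$ for all $z\in\mathcal Z$. For $z=(x,y)$, put
$$g_i(z;\xi)=(\nabla_xf_i(z;\xi),\,-\nabla_yf_i(z;\xi)).$$
Let $g$ and $g_S$ be its averages as in (1) and (2), and let $g_{S_i}$ be its average over the samples of agent $i$.

**Assumption 1 (Lipschitz continuous).** Each $f_i(\cdot;\xi)$ is differentiable, and $\|g_i(z;\xi)\|\le G$ on $\mathcal Z$.

**Assumption 2 (Lipschitz smooth).** Each $g_i(\cdot;\xi)$ is $L$-Lipschitz on $\mathcal Z$.

**Definition 1 (Convexity-concavity).** The problem is $\mu$-SC-SC if every $f_i(\cdot;\xi)$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. It is C-C if this holds with $\mu=0$.

For $\mu>0$, write $\kappa=L/\mu\ge1$. "Nonsmooth" means that Assumption 2 is dropped, so that $L=\infty$.

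### 3.2 Decentralized Stochastic Gradient Descent Ascent (D-SGDA)

**Assumption 3 (Mixing matrix).** The matrix $W=[\omega_{ik}]\in[0,1]^{m\times m}$ is symmetric and doubly stochastic. Its eigenvalues on $\mathbf 1^\perp$ lie in $[-\lambda,\lambda]$, and $\gamma:=1-\lambda>0$.

**Algorithm 1 (D-SGDA).** Start from $z_i^0=0$. At step $t=0,\dots,T-1$, each agent independently draws $\xi_i^t$ uniformly from its $n$ samples and sets
$$z_i^{t+1}=P_{\mathcal Z}\Big(\sum_k\omega_{ik}z_k^t-\eta_t\,g_i(z_i^t;\xi_i^t)\Big).$$
The network average is $z^t=\frac1m\sum_iz_i^t$. The output is $z_{\rm ave}=\sum_{t<T}p_tz^t$, with weights $p_t\ge0$ summing to one. For a fixed learning rate we always take $p_t=1/T$.

### 3.3 Generalization Gap

**Definition 2 (Risk and generalization gap).** Let
$$\mathrm{Gap}(x,y)=\max_{y'\in\mathcal Y}F(x,y')-\min_{x'\in\mathcal X}F(x',y),$$
and define $\mathrm{Gap}_S$ in the same way from $F_S$. For a random model $z$, the *strong primal-dual population risk* is $\Delta^s(z)=\mathbb E\,\mathrm{Gap}(z)$. The *strong generalization gap* is $\epsilon^s_{gen}(z)=\mathbb E[\mathrm{Gap}(z)-\mathrm{Gap}_S(z)]$.

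Expectations are over both the data and the algorithm. The weak risk moves the expectation inside the maximum and minimum, so it is at most $\Delta^s$. For $\mu>0$, we write $\hat z$ for the unique saddle point of $F_S$.

### 3.4 Algorithmic Stability

**Definition 3 (Argument stability).** For $q\in\{1,2\}$, let
$$\epsilon_q(\mathcal A)=\sup_{S,S'}\big(\mathbb E_{\mathcal A}\|\mathcal A(S)-\mathcal A(S')\|^q\big)^{1/q}.$$
The supremum is over datasets that differ in one of the $N$ samples. Both runs use the same internal randomness.

The definition in [1] changes one sample at every agent. By the triangle inequality, that quantity is at most $m\epsilon_1$.

**Theorem 1 (Connection).** *Let Assumption 1 hold, and let $\mathcal A$ take values in $\mathcal Z$.*

*a. If the problem is $\mu$-SC-SC with $\mu>0$, then $\epsilon^s_{gen}\le\sqrt2G\epsilon_1+\frac32\big(G^4\epsilon_1^2/\mu\big)^{1/3}$.*

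*b. If the problem is C-C, then $\epsilon^s_{gen}\le\sqrt2G\epsilon_1+2G\sqrt{D\epsilon_1}$.*

*c. Under Assumption 2, $\big(\mathbb E\|g(\mathcal A(S))-g_S(\mathcal A(S))\|^2\big)^{1/2}\le G/\sqrt N+3L\epsilon_2$.*

**Remark 1.** Parts a and b use an approximate best response that is Lipschitz even when the loss is not smooth. Part c bounds the norm of a vector, so it controls all deviations at once, including data-dependent ones. The proofs are in Appendix C.

## 4 Theoretical Results on D-SGDA

Assumptions 1 and 3 hold throughout this section. The proofs are in Appendices D and E.

### 4.1 Results on Strongly-Convex-Strongly-Concave Case

Here the problem is $\mu$-SC-SC with $\mu>0$.

**Theorem 2 (Argument stability).** *Under Assumption 2, the following bounds hold for every $z^t$ and for $z_{\rm ave}$.*

*a. If $\omega:=\min_i\omega_{ii}>0$ and all $\eta_t\le\omega\mu/L^2$, then $\epsilon_1\le\dfrac{4G}{\mu N}$.*

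*b. If all $\eta_t\le\eta\le\dfrac{\gamma\mu}{8L^2}$, then $\epsilon_2^2\le\dfrac{16G^2}{\mu^2N^2}+\dfrac{80\eta G^2}{\gamma\mu N}$.*

**Remark 2.** The fixed-rate bound in [1, Thm. 2] has order $\frac G\mu(\frac1n+\frac{\eta L}\gamma)$. Under the neighboring relation of [1], part a gives $4G/(\mu n)$, with no topology term. We do not use the contraction lemma of [1]. Its proof applies co-coercivity to the saddle operator, and that property fails already for $f=xy$.

We consider two schedules, each with an optimization term $\mathcal E_T$.

- **Fixed.** Take $\eta_t=\eta$, and put $\mathcal E_T=\dfrac{D^2}{\eta T}+\dfrac{\eta G^2}\gamma+\dfrac{G^2}{\mu T}$.
- **Decaying.** Take $\eta_t=\dfrac4{\mu(t+t_0)}$ with $t_0\ge2$ and $p_t\propto t+t_0-1$. Put $\mathcal E_T=\dfrac{G^2}\mu\Big(\dfrac{10}{\gamma T}+\dfrac{2t_0^2}{T^2}\Big)$.

Define
$$\mathcal R=\frac1N+\min\Big\{\frac{\kappa^2}{N^2},\ N^{-2/3}\Big\}.$$

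**Theorem 3 (Strong primal-dual population risk).** *Use either schedule.*

*a. Under Assumption 2, or without it if $\kappa$ is read as $\infty$,*
$$\Delta^s(\hat z)\le\frac{36G^2}\mu\mathcal R,\qquad \Delta^s(z_{\rm ave})\le\frac{36G^2}\mu\mathcal R+4G\sqrt{\mathcal E_T/\mu}.$$

*b. If Assumption 2 holds and $\eta_0\le\gamma\mu/(32L^2)$, then*
$$\Delta^s(z_{\rm ave})\le\frac{G^2}\mu\Big(\frac{282}N+\frac{1728\kappa^2}{N^2}\Big)+8\mathcal E_T.$$

**Theorem 4 (Lower bound).** *For all $G,\mu>0$, $\kappa\in[1,\infty]$ and $m,n\ge1$, there is a problem with these parameters such that*
$$\Delta^s(\hat z)\ge2^{-16}\frac{G^2}\mu\mathcal R,\qquad \Delta^s(z_{\rm ave})\ge2^{-16}\frac{G^2}\mu\mathcal R-4G\sqrt{\mathcal E_T/\mu}$$
*for every $W$ and either schedule. Its losses are quadratic, and all agents have the same distribution.*

In particular, take the decaying schedule with $t_0=2$ and $T\ge C/(\gamma\mathcal R^2)$, where $C$ is a large absolute constant. Then the worst-case strong risk of D-SGDA is $\Theta(G^2\mathcal R/\mu)$.

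**Remark 3.** **(i) Bound analysis and comparison.** For a fixed learning rate, [1, Thm. 3] contains terms of orders
$$\frac{\kappa G^2}{\mu n},\qquad\frac{\kappa^2\eta G^2}\gamma,\qquad\frac{GD}{\sqrt T}.$$
Theorem 3b replaces them, respectively, by
$$\frac{G^2}\mu\Big(\frac1N+\frac{\kappa^2}{N^2}\Big),\qquad\frac{\eta G^2}\gamma,\qquad\frac{G^2}{\mu T}.$$
Our restriction on $\eta$ loses nothing in this comparison. When it fails, the bound of [1] is $\Omega(G^2/\mu)$, whereas every point has gap at most $G^2/(2\mu)$. With the decaying schedule and $t_0=128\kappa^2/\gamma$, we obtain
$$\Delta^s(z_{\rm ave})=O\Big(\frac{G^2}\mu\Big(\frac1{mn}+\frac{\kappa^2}{(mn)^2}+\frac1{\gamma T}+\frac{\kappa^4}{\gamma^2T^2}\Big)\Big).$$

**(ii) Effect of conditioning.** The rate is $1/N$ for $\kappa\le N^{1/2}$. It is $\kappa^2/N^2$ for $N^{1/2}\le\kappa\le N^{2/3}$, and $N^{-2/3}$ beyond that. Strongly convex empirical risk minimization, by contrast, has rate $1/N$ regardless of smoothness [21]. For $\kappa\gg\sqrt N$, solving the empirical saddle problem exactly therefore has a worse worst-case risk than the one-pass method of [20].

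**(iii) Effect of topology.** The spectral gap enters only the optimization term and the admissible learning rates. It does not affect the statistical rate.

### 4.2 Results on Convex-Concave Case

Here the problem is C-C and the learning rate $\eta$ is fixed.

**Theorem 5 (Argument stability).** *The following bounds hold for every $z^t$ with $t\le T$ and for $z_{\rm ave}$.*

*a. If Assumption 2 holds and $8L^2\eta^2T\le\gamma$, then $\epsilon_2\le11G\big(\eta T/N+\eta\sqrt{T/(\gamma N)}\big)$.*

*b. Without Assumption 2, $\epsilon_2\le4G\eta T/N+5G\eta\sqrt{T/\gamma}$.*

**Theorem 6 (Strong primal-dual population risk).** *Let $\beta=\max\{1,LD/G\}$.*

*a. If Assumption 2 holds and $8L^2\eta^2T\le\gamma$, then*
$$\Delta^s(z_{\rm ave})\le\frac{2D^2}{\eta T}+\frac{5\eta G^2}\gamma+\frac{26GD}{\sqrt N}+\frac{66LGD\,\eta T}N.$$
*In particular, if $T\ge8\beta N/\gamma$ and $\eta T=\frac DG\sqrt{N/\beta}$, then $\Delta^s(z_{\rm ave})\le95GD\sqrt{\beta/N}$.*

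*b. Without Assumption 2, if $T\ge N^2/\gamma$ and $\eta T=\frac DGN^{1/3}$, then $\Delta^s(z_{\rm ave})\le25GDN^{-1/3}$.*

**Theorem 7 (Lower bound).** *Let $N\ge8$, $\beta=LD/G\in[1,\infty]$ and $\mathcal R_0=\min\{\sqrt{\beta/N},N^{-1/3}\}$. For every even $T$ and every $\eta\le2^{-37}\gamma\mathcal R_0^3D/G$, there is a C-C problem with parameters $G,L,D$ such that*
$$\Delta^s(z_{\rm ave})\ge\frac{c\,GD\,\mathcal R_0}{\log N},$$
*where $c>0$ is an absolute constant.*

**Remark 4.** **(i) Bound analysis and comparison.** The C-C result of [1] is $O\big(T^{1/3}/n+1/(\gamma T^{1/3})\big)$ for the weak risk. Its best value over $T$ is $O(1/\sqrt{\gamma n})$. For bounded $\beta$, Theorem 6a gives $O(1/\sqrt{mn})$ for the strong risk. No algorithm improves on this order, even for linear minimization [24].

**(ii) Effect of smoothness.** Theorem 6 permits arbitrarily small learning rates, so its range overlaps that of Theorem 7. In that range, the best achievable worst-case risk is $GD\mathcal R_0$ up to a logarithm. In particular, no fixed number of iterations recovers $N^{-1/2}$ without smoothness.

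## 5 Conclusion

We determined the worst-case strong primal-dual risk of converged D-SGDA on SC-SC problems, for every sample size and condition number. We also obtained the optimal sample rate on smooth C-C problems and quantified the cost of dropping smoothness in both settings.

**Limitations.** Our bounds hold in expectation. Both players use the same learning rate, whereas [1] allows two. We do not treat nonconvex-nonconcave losses, and we do not claim that the iteration counts are optimal. The lower bounds use very high dimension. Theorem 7 covers only small learning rates and loses a logarithm.

# Appendix

## A Notation

For $z=(x,y)$ and $z'=(x',y')$, put
$$\psi_i(z,z';\xi)=f_i(x,y';\xi)-f_i(x',y;\xi).$$
Let $\Psi$ and $\Psi_S$ be its population and empirical averages, so that $\mathrm{Gap}(z)=\max_{z'}\Psi(z,z')$.

These functions are antisymmetric in $(z,z')$. They are $\mu$-strongly convex in $z$, $\mu$-strongly concave in $z'$, and $\sqrt2G$-Lipschitz in each argument. In particular, $\mathrm{Gap}$ is nonnegative and $\sqrt2G$-Lipschitz. Definition 1 gives
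$$\psi_i(z,z';\xi)\le\langle g_i(z;\xi),z-z'\rangle-\tfrac\mu2\|z-z'\|^2.\tag{3}$$
Adding (3) to the same inequality with $z,z'$ exchanged shows that $g_i$ is $\mu$-strongly monotone. For $\mu>0$, it follows that $\|z\|\le2G/\mu$ on $\mathcal Z$.

Let $\mu>0$, and let $z^*$ be the saddle point of $F$. The function $\Psi(\cdot,z^*)$ attains its minimum $0$ at $z^*$, and likewise for $\Psi_S(\cdot,\hat z)$ at $\hat z$. Hence
$$\Psi(z,z^*)\ge\tfrac\mu2\|z-z^*\|^2,\qquad\Psi_S(z,\hat z)\ge\tfrac\mu2\|z-\hat z\|^2.\tag{4}$$

For the iterates, write
$$g_i^t=g_i(z_i^t;\xi_i^t),\qquad c_t^2=\frac1m\sum_i\|z_i^t-z^t\|^2,\qquad V_t(z)=\frac1m\sum_i\|z_i^t-z\|^2=\|z^t-z\|^2+c_t^2,$$
and
$$e^t=g(z^t)-g_S(z^t),\qquad\zeta^t=g_S(z^t)-\frac1m\sum_ig_i(z^t;\xi_i^t),\qquad\tilde\zeta_i^t=g_{S_i}(z_i^t)-g_i^t.$$
Given $S$ and the draws before step $t$, both $\zeta^t$ and $\tilde\zeta_i^t$ have mean zero and second moment at most $G^2$.

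For a matrix $U$ with $m$ rows, $U^\perp$ denotes $U$ with its average row subtracted from every row.

## B Important Lemmas

**Lemma 1.** *For matrices $U,H$ of the same size with $m$ rows, and $\eta>0$,*
$$\|WU-\eta H\|^2\le\|U\|^2-2\eta\langle U,H\rangle-\frac\gamma2\|U^\perp\|^2+\frac{4\eta^2}\gamma\|H\|^2.$$

*Proof.* Expand in an orthonormal eigenbasis of $W$. For an eigenvalue $w$, with corresponding components $u$ and $h$,
$$\|wu-\eta h\|^2=\|u\|^2-2\eta\langle u,h\rangle-(1-w^2)\|u\|^2+2\eta(1-w)\langle u,h\rangle+\eta^2\|h\|^2.$$
For the eigenvector $\mathbf 1$, the third and fourth terms vanish. For the others, $|w|\le\lambda$ and
$$2\eta(1-w)\langle u,h\rangle\le\frac{1-w^2}2\|u\|^2+\frac{2(1-w)}{1+w}\eta^2\|h\|^2.$$
Now use $1-w^2\ge\gamma$ and $\frac{3-w}{1+w}\le\frac4\gamma$, and sum over the eigenbasis. ∎

**Lemma 2.** *Let $\mu\ge0$. On every trajectory and for every $z\in\mathcal Z$, with $V_t=V_t(z)$,*
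$$\Psi_S(z^t,z)\le\frac{V_t-V_{t+1}}{2\eta_t}-\frac\mu2V_t+\frac{4\eta_tG^2}\gamma+\frac1m\sum_i\langle\tilde\zeta_i^t,z_i^t-z\rangle.\tag{5}$$
*Under Assumption 2, with $d_t=\|z^t-z\|$, we also have*
$$\Psi(z^t,z)\le\frac{V_t-V_{t+1}}{2\eta_t}-\frac\mu2d_t^2+\frac{2\eta_tG^2}\gamma+(G+Ld_t)c_t-\frac{\gamma c_t^2}{4\eta_t}+\langle e^t+\zeta^t,z^t-z\rangle.\tag{6}$$

*Proof.* Apply Lemma 1 with rows $U_i=z_i^t-z$ and $H_i=g_i^t$. Each agent's projection is nonexpansive and fixes $z$. Therefore
$$\frac1m\sum_i\langle g_i^t,z_i^t-z\rangle\le\frac{V_t-V_{t+1}}{2\eta_t}-\frac{\gamma c_t^2}{4\eta_t}+\frac{2\eta_tG^2}\gamma.\tag{7}$$

To prove (5), replace $z^t$ by $z_i^t$ in the terms of $\Psi_S(z^t,z)$ that belong to agent $i$. Lipschitz continuity and (3) give
$$\Psi_S(z^t,z)\le\sqrt2Gc_t+\frac1m\sum_i\langle g_i^t+\tilde\zeta_i^t,z_i^t-z\rangle-\frac\mu2V_t.$$
Insert (7), and use $\sqrt2Gc_t-\gamma c_t^2/(4\eta_t)\le2\eta_tG^2/\gamma$.

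To prove (6), start from $\Psi(z^t,z)\le\langle g(z^t),z^t-z\rangle-\frac\mu2d_t^2$ and decompose
$$g(z^t)=e^t+\zeta^t+\frac1m\sum_i\big(g_i(z^t;\xi_i^t)-g_i^t\big)+\frac1m\sum_ig_i^t.$$
The third term has norm at most $Lc_t$. For the fourth,
$$\frac1m\sum_i\langle g_i^t,z^t-z\rangle\le Gc_t+\frac1m\sum_i\langle g_i^t,z_i^t-z\rangle.$$
Inserting (7) completes the proof. ∎

**Lemma 3.** *Let $\mu\ge0$. Run D-SGDA with the same sampled indices on two datasets that differ in one sample. Let $\delta_i^t=z_i^t-\dot z_i^t$ be the difference between the runs, and let $\sigma_t^2=\mathbb E\frac1m\sum_i\|\delta_i^t\|^2$. Then*
$$\sigma_{t+1}^2\le\sigma_t^2+\frac{4\eta_tG}N\sigma_t+\frac{24\eta_t^2G^2}\gamma.\tag{8}$$
*Under Assumption 2,*
$$\sigma_{t+1}^2\le\Big(1-2\mu\eta_t+\frac{8L^2\eta_t^2}\gamma\Big)\sigma_t^2+\frac{4\eta_tG}N\sigma_t+\frac{40\eta_t^2G^2}{\gamma N}.\tag{9}$$

*Proof.* Suppose the changed sample belongs to agent $k$. Let $\chi_t$ indicate that it is drawn at step $t$. This variable has mean $1/n$ and is independent of the past.

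Let $U$ have rows $\delta_i^t$, and let $H$ be the difference between the two matrices of stochastic saddle gradients. Write
$$H=H^0+H^1,\qquad H_i^0=g_i(z_i^t;\xi_i^t)-g_i(\dot z_i^t;\xi_i^t).$$
Only row $k$ of $H^1$ can be nonzero, and its norm is at most $2G\chi_t$. Moreover, $\langle U,H^0\rangle\ge\mu\|U\|^2$ and $\|\delta_k^t\|\le\|U\|/\sqrt m+\|U^\perp\|$. Maximizing a quadratic in $\|U^\perp\|$ gives
$$-2\eta_t\langle U,H\rangle-\frac\gamma2\|U^\perp\|^2\le-2\mu\eta_t\|U\|^2+\frac{4\eta_tG\chi_t}{\sqrt m}\|U\|+\frac{8\eta_t^2G^2\chi_t}\gamma.$$
By nonexpansiveness, $\sum_i\|\delta_i^{t+1}\|^2\le\|WU-\eta_tH\|^2$. Apply Lemma 1, divide by $m$, and take expectations, using $\mathbb E\|U\|\le\sqrt m\,\sigma_t$.

The bound $\|H\|^2\le4mG^2$ yields (8). The bound $\|H\|^2\le2L^2\|U\|^2+8G^2\chi_t$ yields (9). ∎

## C Proof of the Connection

Index the samples by $a=(i,l)$, and write $\psi_a=\psi_i$ and $g_a=g_i$. Let $S^a$ be $S$ with $\xi_a$ replaced by an independent copy $\xi_a'$.

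**Proof of Theorem 1a and 1b.** Fix $\rho>0$ and $\nu\ge0$ with $\mu+\nu>0$. For $z\in\mathcal Z$, define on $\mathcal Z\times\mathcal Z$
$$K_z(w,\pi)=\Psi(w,\pi)+\frac{\|w-z\|^2}{2\rho}-\frac\nu2\|\pi\|^2.$$
This function is $1/\rho$-strongly convex in $w$ and $(\mu+\nu)$-strongly concave in $\pi$. Let $(w(z),\pi(z))$ be its unique saddle point. The map $\pi$ does not depend on $S$.

*Step 1: $\pi$ is an approximate best response.* Abbreviate the saddle point to $(w,\pi)$. For every $z'\in\mathcal Z$,
$$\Psi(z,\pi)\ge K_z(z,\pi)\ge K_z(w,z')\ge\Psi(z,z')-\sqrt2G\|w-z\|+\frac{\|w-z\|^2}{2\rho}-\frac{\nu D^2}2.$$
Consequently,
$$\mathrm{Gap}(z)\le\Psi(z,\pi(z))+\rho G^2+\nu D^2/2.\tag{10}$$

*Step 2: $\pi$ is Lipschitz.* Let $(\tilde w,\tilde\pi)$ be the saddle point for $\tilde z$. By strong convexity and concavity, each of
$$K_z(\tilde w,\pi)-K_z(w,\tilde\pi)\qquad\text{and}\qquad K_{\tilde z}(w,\tilde\pi)-K_{\tilde z}(\tilde w,\pi)$$
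is at least $\frac1{2\rho}\|w-\tilde w\|^2+\frac{\mu+\nu}2\|\pi-\tilde\pi\|^2$. Their sum equals $\frac1\rho\langle w-\tilde w,z-\tilde z\rangle$. Thus
$$(\mu+\nu)\|\pi-\tilde\pi\|^2\le\frac{\langle w-\tilde w,z-\tilde z\rangle-\|w-\tilde w\|^2}\rho\le\frac{\|z-\tilde z\|^2}{4\rho}.$$

*Step 3: symmetrization.* By Step 2, the function $\ell_a(z;\xi)=\psi_a(z,\pi(z);\xi)$ is Lipschitz in $z$ with constant
$$G'=\sqrt2G+\frac G{\sqrt{2\rho(\mu+\nu)}}.$$
The model $\mathcal A(S^a)$ has the same law as $z=\mathcal A(S)$ and is independent of $\xi_a$. Hence
$$\mathbb E[\Psi(z,\pi(z))-\Psi_S(z,\pi(z))]=\frac1N\sum_a\mathbb E[\ell_a(\mathcal A(S^a);\xi_a)-\ell_a(\mathcal A(S);\xi_a)]\le G'\epsilon_1.$$
Combining this with (10) and $\Psi_S(z,\pi(z))\le\mathrm{Gap}_S(z)$ gives
$$\epsilon^s_{gen}\le\sqrt2G\epsilon_1+\frac{G\epsilon_1}{\sqrt{2\rho(\mu+\nu)}}+\rho G^2+\frac{\nu D^2}2.$$
For part a, take $\nu=0$ and $\rho=\frac12(\epsilon_1^2/(\mu G^2))^{1/3}$. For part b, take $\rho=\sqrt{D\epsilon_1}/(2G)$ and $\nu=G\sqrt{D\epsilon_1}/D^2$. If $\epsilon_1=0$, let $\rho,\nu\downarrow0$ instead. ∎

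**Proof of Theorem 1c.** We work in $L^2$ of the data and the internal randomness. Put
$$\phi_a(z;\xi)=g_a(z;\xi)-\mathbb E_{\xi'\sim\mathcal D_i}g_a(z;\xi'),\qquad h_a=\mathbb E_{\xi_a'}\phi_a(\mathcal A(S^a);\xi_a).$$
Since $\phi_a$ is $2L$-Lipschitz,
$$\Big\|g_S(\mathcal A(S))-g(\mathcal A(S))-\frac1N\sum_ah_a\Big\|_{L^2}\le2L\epsilon_2.$$
Centering does not increase a second moment, so $\|h_a\|_{L^2}\le G$.

Let $Q_a=I-\mathbb E_{\xi_a}$. These are commuting orthogonal projections, and $Q_ah_a=h_a$. For $a\ne b$, it follows that
$$\mathbb E\langle h_a,h_b\rangle=\mathbb E\langle Q_bh_a,Q_ah_b\rangle.$$
Let $S^{ab}$ have both samples replaced. Jensen's inequality gives
$$\|Q_bh_a\|_{L^2}^2\le\mathbb E\|\phi_a(\mathcal A(S^a);\xi_a)-\phi_a(\mathcal A(S^{ab});\xi_a)\|^2\le L^2\epsilon_2^2.$$
In the last step, $\xi_a$ is independent of both models, so removing the centering can only increase the second moment. Therefore $\|\frac1N\sum_ah_a\|_{L^2}^2\le G^2/N+L^2\epsilon_2^2$. The triangle inequality finishes the proof. ∎

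## D Proof in the Strongly-Convex-Strongly-Concave Case

### D.1 Proof of Stability

**Proof of Theorem 2.** Use the notation of Lemma 3. By convexity of norms, it suffices to bound $v_t:=\mathbb E\frac1m\sum_i\|\delta_i^t\|$ for part a and $\sigma_t$ for part b. Both vanish at $t=0$.

*Part a.* Strong monotonicity and smoothness give
$$\|\omega_{ii}\delta_i^t-\eta_tH_i^0\|\le\sqrt{\omega_{ii}^2-2\omega_{ii}\mu\eta_t+L^2\eta_t^2}\,\|\delta_i^t\|\le\Big(\omega_{ii}-\frac{\mu\eta_t}2\Big)\|\delta_i^t\|.$$
Hence
$$\|\delta_i^{t+1}\|\le\sum_j\omega_{ij}\|\delta_j^t\|-\frac{\mu\eta_t}2\|\delta_i^t\|+\eta_t\|H_i^1\|.$$
The columns of $W$ sum to one, so $v_{t+1}\le(1-\mu\eta_t/2)v_t+2\eta_tG/N$. Induction gives $v_t\le4G/(\mu N)$.

*Part b.* In (9), use $8L^2\eta_t/\gamma\le\mu$ and $\frac{4G}N\sigma_t\le\frac\mu2\sigma_t^2+\frac{8G^2}{\mu N^2}$. This yields
$$\sigma_{t+1}^2\le\Big(1-\frac{\mu\eta_t}2\Big)\sigma_t^2+\frac{\mu\eta_t}2\Big(\frac{16G^2}{\mu^2N^2}+\frac{80\eta G^2}{\gamma\mu N}\Big),$$
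and the claim follows by induction. ∎

### D.2 Proof of the Optimization Error

Both schedules satisfy $\frac{p_{t+1}}{\eta_{t+1}}(1-\frac{\mu\eta_{t+1}}2)\le\frac{p_t}{\eta_t}$. Put $D_0=\min\{D,2G/\mu\}$, so that $V_0(z)\le D_0^2$. Telescoping gives
$$\sum_{t<T}p_t\Big(\frac{V_t-V_{t+1}}{2\eta_t}-\frac\mu4V_t\Big)\le\frac{p_0D_0^2}{2\eta_0}.\tag{11}$$
Both schedules also satisfy
$$\frac{p_0D_0^2}{\eta_0}+\frac{G^2}\gamma\sum_tp_t\eta_t+\frac{G^2}\mu\sum_tp_t^2\le\mathcal E_T.\tag{12}$$
This is immediate for the fixed schedule. For the decaying one, $\sum_{t<T}(t+t_0-1)\ge T(T+t_0-1)/2$. Therefore
$$\frac{p_0}{\eta_0}\le\frac{\mu t_0^2}{2T^2},\qquad\sum_tp_t\eta_t\le\frac8{\mu T},\qquad p_t\le\frac2T,$$
which gives (12).

Now take $z=\hat z$ in (5). This point depends only on $S$, so the noise term has mean zero. Convexity, (4), (11) and (12) give
$$\frac\mu2\mathbb E\|z_{\rm ave}-\hat z\|^2\le\mathbb E\Psi_S(z_{\rm ave},\hat z)\le4\mathcal E_T.$$
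Since $\mathrm{Gap}$ is $\sqrt2G$-Lipschitz,
$$|\Delta^s(z_{\rm ave})-\Delta^s(\hat z)|\le4G\sqrt{\mathcal E_T/\mu}.\tag{13}$$

### D.3 Proof of Strong Primal-Dual Population Risk

**Proof of Theorem 3a.** The empirical saddle point satisfies $\langle g_S(\hat z),\hat z-z\rangle\le0$ for all $z\in\mathcal Z$. Let $\hat z'$ correspond to a neighboring dataset $S'$. As in [2], the two optimality conditions give
$$\mu\|\hat z-\hat z'\|^2\le\langle g_S(\hat z)-g_S(\hat z'),\hat z-\hat z'\rangle\le\langle g_{S'}(\hat z')-g_S(\hat z'),\hat z-\hat z'\rangle\le\frac{2G}N\|\hat z-\hat z'\|.$$
Thus $\epsilon_1,\epsilon_2\le2G/(\mu N)$. Since $\mathrm{Gap}_S(\hat z)=0$, Theorem 1a yields
$$\Delta^s(\hat z)\le\frac{3G^2}\mu\big(N^{-1}+N^{-2/3}\big).$$

Next, (3) and optimality give
$$\Psi(\hat z,z)\le\langle g(\hat z)-g_S(\hat z),\hat z-z\rangle-\frac\mu2\|\hat z-z\|^2\le\frac{\|g(\hat z)-g_S(\hat z)\|^2}{2\mu}.$$
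Under Assumption 2, Theorem 1c therefore yields
$$\Delta^s(\hat z)\le\frac{G^2}\mu\Big(\frac1N+\frac{36\kappa^2}{N^2}\Big).$$
Take the smaller of the two bounds and apply (13). ∎

**Proof of Theorem 3b.** In (6), use
$$-\frac\mu2d_t^2=-\frac\mu4V_t+\frac\mu4c_t^2-\frac\mu4d_t^2,\qquad Lc_td_t\le\frac\mu{12}d_t^2+\frac{3L^2}\mu c_t^2,\qquad\|e^t\|d_t\le\frac\mu{12}d_t^2+\frac3\mu\|e^t\|^2.$$
The step-size condition gives $\frac\mu4+\frac{3L^2}\mu\le\frac\gamma{8\eta_t}$. Also, $Gc_t-\frac\gamma{8\eta_t}c_t^2\le\frac{2\eta_tG^2}\gamma$. Hence
$$\Psi(z^t,z)\le\frac{V_t-V_{t+1}}{2\eta_t}-\frac\mu4V_t+\frac{4\eta_tG^2}\gamma+\frac3\mu\|e^t\|^2+\langle\zeta^t,z^t-z\rangle-\frac\mu{12}d_t^2.\tag{14}$$

Put $\bar\zeta=\sum_tp_t\zeta^t$ and $\Xi=\sum_tp_t\langle\zeta^t,z^t-z^*\rangle$. Then $\mathbb E\Xi=0$ and $\mathbb E\|\bar\zeta\|^2\le G^2\sum_tp_t^2$. The $p_t$-weighted sum of the last two terms of (14) is at most
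$$\Xi+\langle\bar\zeta,z^*-z_{\rm ave}\rangle+\langle\bar\zeta,z_{\rm ave}-z\rangle-\frac\mu{12}\|z_{\rm ave}-z\|^2\le\Xi+\frac4\mu\|\bar\zeta\|^2+\frac\mu4\|z_{\rm ave}-z^*\|^2.$$
By (4), the final term is at most $\frac12\mathrm{Gap}(z_{\rm ave})$.

Sum (14) with weights $p_t$, and use convexity and (11). The resulting upper bound on $\Psi(z_{\rm ave},z)$ does not involve $z$. We may therefore maximize over $z$ before taking expectations. With (12), this gives
$$\frac12\Delta^s(z_{\rm ave})\le4\mathcal E_T+\frac3\mu\max_t\mathbb E\|e^t\|^2.$$
Finally, Theorems 1c and 2b, applied to $z^t$, give
$$\mathbb E\|e^t\|^2\le\frac{2G^2}N+18L^2\epsilon_2^2\le\frac{47G^2}N+\frac{288\kappa^2G^2}{N^2}.\qquad∎$$

### D.4 Proof of the Lower Bound

In the following instance, the constraint set forces the empirical solution to encode the $k$-element subsets of the sample. Two bilinear terms cancel at this solution on the sample, but not in the population. The maximizing player can exploit the difference.

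**Lemma 4.** *Let $N\ge8$, $\sqrt N\le\kappa\le N^{2/3}$ and $G,\mu>0$. There is a $\mu$-SC-SC problem with quadratic losses that satisfies Assumptions 1 and 2 with $L=\kappa\mu$, and whose domain has radius at most $G\kappa/(2\mu N)$. All agents have the same loss and distribution. With probability at least $1/2$,*
$$\mathrm{Gap}\Big(\frac{\hat z+z}2\Big)\ge2^{-14}\frac{G^2\kappa^2}{\mu N^2}\qquad\text{for all }z\in\mathcal Z.$$

*Proof.* It suffices to treat $\mu=1$ and $G=2$. The general case follows by using $\mu\tau^2f(z/\tau;\xi)$ on $\tau\mathcal Z$, with $\tau=G/(2\mu)$.

*Step 1: construction.* Set
$$k=\Big\lceil\frac{\kappa^2}N\Big\rceil,\quad M=256N^2,\quad\theta=\frac{\sqrt{k(N-k+1)}}N,\quad\alpha=\frac1{2\sqrt N},\quad r=\frac1{\sqrt{8kN}},\quad s=\frac\kappa{32N}.$$
Since $\kappa^2/N\le k\le2\kappa^2/N\le N/2$, we have
$$\sqrt{\frac k{2N}}\le\theta\le\sqrt{\frac kN},\qquad\theta r\ge\frac1{4N},\qquad2kr^2=\alpha^2.\tag{15}$$

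Samples are uniform on $[M]=\{1,\dots,M\}$. Let $\mathcal H_j$ have an orthonormal basis $\mathbf e_A$ indexed by the $j$-element subsets $A\subset[M]$. For an $N$-element set $B\subset[M]$, define the unit vector
$$u_j(B)=\binom Nj^{-1/2}\sum_{A\subset B,\ |A|=j}\mathbf e_A.$$
For $a\in[M]$, define $J_a:\mathcal H_{k-1}\to\mathcal H_k$ by $J_a\mathbf e_A=\mathbf e_{A\cup\{a\}}$ if $a\notin A$, and $J_a\mathbf e_A=0$ otherwise. Its operator norm is at most $1$.

Each $k$-subset of $B$ arises in $k$ ways by adding an element to a $(k-1)$-subset. A given element of $B$ lies in a fraction $k/N$ of the $k$-subsets. These two counts give
$$\frac1N\sum_{a\in B}J_au_{k-1}(B)=\theta u_k(B),\qquad\|J_a^\top u_k(B)\|=\sqrt{k/N}\;\mathbf 1_{\{a\in B\}}.\tag{16}$$

Write $x=(x_0,x_1,x_2)\in\mathcal H_1\times\mathcal H_{k-1}\times\mathcal H_k$, and put
$$x_B=\big(\alpha u_1(B),\ ru_{k-1}(B),\ ru_k(B)\big).$$
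Let $\mathcal X$ be the convex hull of $0$ and all the points $x_B$. Let $\mathcal Y\subset\mathcal H_k$ be the convex hull of $0$ and all the points $su_k(B)$. The loss is
$$f(x,y;a)=\frac12\|x\|^2-\langle\mathbf e_{\{a\}},x_0\rangle+\frac\kappa2\langle y,\theta x_2-J_ax_1\rangle-\frac12\|y\|^2.$$

*Step 2: the assumptions.* The loss is $1$-SC-SC. Its Hessian has the form $\begin{pmatrix}I&C^\top\\C&-I\end{pmatrix}$ with $\|C\|_{\rm op}^2\le\kappa^2/2$. The square of this matrix is $\mathrm{diag}(I+C^\top C,\ I+CC^\top)$. So the Hessian has operator norm at most $\sqrt{1+\kappa^2/2}\le\kappa$.

On the domain,
$$\|x\|^2\le\frac1{2N},\qquad\|x_1\|,\|x_2\|\le r,\qquad\|y\|\le s,\qquad\|J_a^\top y\|\le s\sqrt{k/N}.$$
Consequently,
$$\|\nabla_xf\|\le\frac54+\kappa s\sqrt{\frac kN}\le\frac54+\frac{\sqrt2\,\kappa^3}{32N^2}<1.3,\qquad\|\nabla_yf\|\le\kappa r+s\le\frac1{\sqrt8}+\frac1{32}<0.4.$$
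Thus $\|\nabla f\|\le2$. Also, $\|z\|^2\le\frac1{2N}+s^2\le\kappa^2/N^2$, which is the stated radius.

*Step 3: the empirical saddle point.* With probability at least $1-N^2/(2M)\ge1/2$, the samples are distinct. On this event, let $B$ be the set of samples. We claim that $\hat z=(x_B,0)$.

By (16), $\nabla_yF_S(x_B,0)=0$. Since $\frac1N\sum_{a\in B}\mathbf e_{\{a\}}=2\alpha u_1(B)$,
$$v:=\nabla_xF_S(x_B,0)=\big(-\alpha u_1(B),\ ru_{k-1}(B),\ ru_k(B)\big).$$
It remains to check that $\langle v,x-x_B\rangle\ge0$ at the points that generate $\mathcal X$.

Take another $N$-element set $B'$, and put $q=|B\setminus B'|/N$. The inner product $\langle u_j(B),u_j(B')\rangle$ is the probability that a uniform $j$-subset of $B$ lies in $B'$. It equals $1-q$ for $j=1$, and it is at least $1-jq$ by the union bound. Hence
$$\langle v,x_{B'}-x_B\rangle\ge(\alpha^2-2kr^2)q=0.$$
At the origin, $\langle v,-x_B\rangle=\alpha^2-2r^2\ge0$. This proves the claim.

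*Step 4: the population gap.* Let $(x,y)=(\hat z+z)/2$ with $z\in\mathcal Z$. All points of $\mathcal X$ have nonnegative coordinates, so $\langle u_k(B),x_2\rangle\ge r/2$. For a fresh sample $a$, (15) and (16) give
$$\mathbb E_a\langle u_k(B),J_ax_1\rangle\le\frac NM\sqrt{\frac kN}\,r\le\frac{\theta r}4.$$
Moreover, $\frac12\|x\|^2-\langle\mathbb E_a\mathbf e_{\{a\}},x_0\rangle\ge-\frac1{2M}$ and $F(0,y)\le0$. Therefore
$$\mathrm{Gap}(x,y)\ge F(x,su_k(B))-F(0,y)\ge\frac{\kappa s\theta r}8-\frac{s^2}2-\frac1{2M}\ge\frac{s^2}2-\frac1{2M}\ge\frac{s^2}4.$$
The last step uses $\kappa^2\ge8$. Finally, $s^2/4=2^{-12}\kappa^2/N^2$, which is the claimed bound for $G=2$ and $\mu=1$. ∎

**Proof of Theorem 4.** By (13), it suffices to treat $\hat z$.

Suppose $N\ge8$ and $\kappa\ge\sqrt N$. Apply Lemma 4 with $\kappa'=\min\{\kappa,N^{2/3}\}$ and $z=\hat z$. This gives $\Delta^s(\hat z)\ge2^{-15}G^2\kappa'^2/(\mu N^2)$. The claim follows because $\mathcal R\le2\kappa'^2/N^2$.

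In the remaining cases, $\mathcal R\le3/N$. Take
$$f(x,y;\xi)=\frac\mu2x^2-\frac G2\xi x-\frac\mu2y^2,\qquad\mathcal X=\Big[-\frac G{2\mu},\frac G{2\mu}\Big],\qquad\mathcal Y=\{0\},$$
with $\xi$ uniform on $\{-1,1\}$. Then $\hat x=G\bar\xi/(2\mu)$, where $\bar\xi$ is the sample mean. Hence $\Delta^s(\hat z)=\frac\mu2\mathbb E\hat x^2=G^2/(8\mu N)$, which suffices. ∎

## E Proof in the Convex-Concave Case

### E.1 Proof of Stability

**Proof of Theorem 5.** Let $\sigma=\max_{t\le T}\sigma_t$. Under the condition of part a, the first coefficient in (9) is at most $1+1/T$. Unrolling the recursion gives
$$\sigma^2\le\mathrm e\Big(\frac{4G\eta T}N\sigma+\frac{40G^2\eta^2T}{\gamma N}\Big),$$
where $\mathrm e$ is Euler's number. For part b, summing (8) gives
$$\sigma^2\le\frac{4G\eta T}N\sigma+\frac{24G^2\eta^2T}\gamma.$$
Both claims follow because $\sigma^2\le A\sigma+B$ implies $\sigma\le A+\sqrt B$ for $A,B\ge0$. ∎

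### E.2 Proof of Strong Primal-Dual Population Risk

By the martingale property,
$$\mathbb E\max_{z\in\mathcal Z}\frac1T\sum_t\langle\zeta^t,z^t-z\rangle\le D\,\mathbb E\Big\|\frac1T\sum_t\zeta^t\Big\|\le\frac{GD}{\sqrt T}\le\frac{D^2}{2\eta T}+\frac{\eta G^2}2.\tag{17}$$
The same bound holds for the noise term in (5).

**Proof of Theorem 6a.** Since $d_t\le2D$ and $8L^2\eta^2T\le\gamma$,
$$(G+Ld_t)c_t-\frac{\gamma c_t^2}{4\eta}\le\frac{\eta(G+2LD)^2}\gamma\le\frac{2\eta G^2}\gamma+\frac{D^2}{\eta T}.$$
Average (6) over $t$, use convexity, and maximize over $z$. Taking expectations and applying (17) gives
$$\Delta^s(z_{\rm ave})\le\frac{2D^2}{\eta T}+\frac{5\eta G^2}\gamma+2D\max_t\mathbb E\|e^t\|.$$
Theorems 1c and 5a, together with $L\eta\sqrt{T/\gamma}\le1/\sqrt8$, give
$$\mathbb E\|e^t\|\le\frac{13G}{\sqrt N}+\frac{33LG\eta T}N.$$
This proves the general bound.

The stated choice of $\eta$ and $T$ satisfies $8L^2\eta^2T\le8\beta N/T\le\gamma$. The four terms are then at most $2$, $1$, $26$ and $66$ times $GD\sqrt{\beta/N}$. ∎

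**Proof of Theorem 6b.** Averaging (5) and applying (17) gives
$$\mathbb E\,\mathrm{Gap}_S(z_{\rm ave})\le\frac{D^2}{\eta T}+\frac{5\eta G^2}\gamma\le6GDN^{-1/3}.$$
Theorem 5b gives $\epsilon_1\le\epsilon_2\le9DN^{-2/3}$. By Theorem 1b, $\epsilon^s_{gen}\le(9\sqrt2+6)GDN^{-1/3}$. Adding the two bounds proves the claim. ∎

### E.3 Proof of the Lower Bound

**Proof of Theorem 7.** Set $\mu=G\mathcal R_0/D$ and $\Lambda=4\ln(2^{17}/\mathcal R_0)$. Since $\mathcal R_0\ge N^{-1/2}$, we have $\Lambda=O(\log N)$.

*Case 1: $\mu\eta T<\Lambda$.* Take $\mathcal X=[0,D]$, $\mathcal Y=\{0\}$ and $f=-hx$, with $h=G\mathcal R_0/\Lambda$. Every agent satisfies $x_i^t\le h\eta t$, so $x_{\rm ave}\le h\eta T/2\le D/2$. The gap is therefore at least $hD/2=GD\mathcal R_0/(2\Lambda)$.

*Case 2: $\mu\eta T\ge\Lambda$.* Use Lemma 4 with this $\mu$ and with $\kappa=N\mathcal R_0\in[\sqrt N,N^{2/3}]$. The instance is C-C, its radius is at most $D/2$, and its smoothness constant is $N\mathcal R_0^2G/D\le L$.

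Apply (5) with $z=\hat z$. Its left side is nonnegative, so
$$\mathbb EV_{t+1}\le(1-\mu\eta)\mathbb EV_t+8\eta^2G^2/\gamma.$$
The bound on $\eta$ ensures $\mu\eta\le1$. For $t\ge T/2$, it follows that
$$\mathbb E\|z^t-\hat z\|\le D\exp(-\mu\eta T/4)+G\sqrt{\frac{8\eta}{\gamma\mu}}\le2^{-16}D\mathcal R_0.$$
Let $z_-$ and $z_+$ be the averages of the first and second halves of the iterates, so that $z_{\rm ave}=(z_-+z_+)/2$. Lemma 4 and the Lipschitz property of $\mathrm{Gap}$ give
$$\Delta^s(z_{\rm ave})\ge\mathbb E\,\mathrm{Gap}\Big(\frac{z_-+\hat z}2\Big)-G\,\mathbb E\|z_+-\hat z\|\ge(2^{-15}-2^{-16})\,GD\mathcal R_0.\qquad∎$$
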